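# The exact degree threshold for convex recovery of latent variables in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

When some variables of a sparse Gaussian graphical model are hidden, the precision matrix of the others splits into a sparse term and a low-rank term, and learning the graph requires separating the two. Vinyes and Obozinski (2018) proved that a convex formulation does so when the latent variables act on disjoint groups of $k$ observed variables, with loadings of comparable magnitude, and the sparse term has at most $\sqrt k/7$ nonzeros per row.

We determine how far this guarantee can be improved. For loadings of equal magnitude, the largest admissible number of nonzeros per row is exactly $\lfloor(\sqrt2-1)k/2\rfloor$. For arbitrary loadings we locate the threshold to within one. Above it, we construct models on which the formulation fails for every regularization parameter, as do its weighted variants and all convex spectral penalties. The failure is due to the relaxation, since the model can be identified in polynomial time below $k/4$. The constant $(\sqrt2-1)/2\approx0.207$ compares with $1/8$, the best we could derive from earlier work. For overlapping groups, we show that the optimal constant lies between $0.192$ and $0.208$.

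## 1 Introduction

The graph of a Gaussian graphical model can be read from the zeros of its precision matrix. Unobserved variables blur this reading, because marginalizing a variable joins all of its neighbors into a clique. One must then decide which dependences are direct and which are caused by something hidden.

Chandrasekaran et al. (2012) make this decision by penalizing the $\ell_1$-norm of one term and the trace of the other. Vinyes and Obozinski (2018) replace the trace by a gauge $\Omega$ that promotes sparse factors, so as to recover the neighbors of each latent variable as well. Their guarantee compares the number $k$ of neighbors of a latent variable with the degree $k_0$ of the sparse term, and requires $k_0\le\sqrt k/7$. Their experiments succeed well outside this regime, which leaves open where the formulation actually stops working.

In this work, we show that it stops at $k_0=\rho_\star k/\bar\tau$, where $\bar\tau\ge1$ is their measure of the spikiness of the loadings and
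$$\rho_\star:=\frac{\sqrt2-1}{2}=0.2071\ldots$$
Failure above this value comes from an explicit perturbation that splits one latent variable into two. Success below it comes from a dual construction that loses nothing on that example. The construction needs no lower bound on the loadings, and it gives the asymptotically optimal lower end of the range of valid regularization parameters.

Section 2 discusses earlier results. Sections 3 and 4 recall the model and the convex formulations. Section 5 states our results, Section 6 proves the theorems, and Section 7 gives numerical instances. The remaining proofs are in the appendix.

## 2 Related Work

Deterministic guarantees for sparse plus low-rank decomposition are expressed through the degree $k_0$ and the coherence $\beta$, the largest diagonal entry of the projector onto the range of the low-rank term. Chandrasekaran et al. (2011) require $k_0\sqrt\beta<1/12$. Vinyes and Obozinski (2018) sharpen this analysis and extend it to the gauge $\Omega$ of Richard et al. (2014). In their setting, $\beta=\bar\tau/k$.

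For the trace norm, a condition linear in $k_0\beta$ is known to suffice. Theorem 3 of Chen et al. (2013) is of this type, with a constant no larger than $1/16$. The closest result to ours is that of Hsu et al. (2011). For a p.s.d. low-rank term, and with their slack parameter $c$ tending to $1$, their conditions for exact recovery with regularization parameter $\gamma$ become $6k_0\beta<1$ and
$$\frac{\beta}{1-6k_0\beta}<\gamma<\frac1{k_0}-4\beta .$$
These can be met if and only if $k_0\beta<1/8$. By Lemma 1 below, this guarantee transfers to $\Omega$. The improvement from order $\sqrt k$ to order $k$ should therefore be credited to these works. Our contribution is the exact threshold, in both directions.

Sharp constants are known for some neighboring problems. Saunderson et al. (2012) show that coherence $1/2$ is the threshold for minimum trace factor analysis, where the sparse term is known to be diagonal. McCoy and Tropp (2014) find sharp thresholds for demixing randomly rotated components. In other directions, Candès et al. (2011) treat random supports, and Peng and Shen (2026) analyze a robust convex estimator of latent variable models. We know of no earlier exact threshold in $k_0\beta$ for an unknown, worst-case support.

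### Notations

We write $[p]=\{1,\dots,p\}$, and $\mathbf 1_A\in\mathbb R^p$ for the indicator vector of $A\subset[p]$. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For a set $E$ of entries, $N_E$ agrees with $N$ on $E$ and vanishes elsewhere. The degree $\deg(S)$ of a symmetric matrix is the largest number of nonzeros in a row, diagonal included. Throughout, $k_0$ is a positive integer.

## 3 Gaussian Graphical Models with Latent Variables

Let $K$ be the precision matrix of a Gaussian vector with $p$ observed coordinates $O$ and $r\ge1$ hidden coordinates $H$. The observed variables have precision matrix $K_{OO}-K_{OH}K_{HH}^{-1}K_{HO}$. We denote its negative by $M$, so that
$$M=S^*+L^*,\qquad S^*=-K_{OO},\qquad L^*=K_{OH}K_{HH}^{-1}K_{HO}\succeq0 .$$
The support of $S^*$ gives the edges between observed variables. If $K_{HH}$ is diagonal, each latent variable contributes to $L^*$ one rank-one term, supported on its neighbors.

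## 4 The gauge $\Omega$ and the convex formulations

For a sparsity level $k$, let
$$\Omega(L):=\inf\Big\{\sum_ic_i\ :\ L=\sum_ic_iv_iv_i^\top,\ c_i>0,\ \|v_i\|_2=1,\ \|v_i\|_0\le k\Big\}.$$
For positive nondecreasing weights $w$, the variant $\Omega_w$ allows unit vectors of any sparsity and charges $\sum_ic_iw_{\|v_i\|_0}$.

Up to the sign of $S$, the estimator of Vinyes and Obozinski is
$$\min_{S,L}\ f(S+L)+\lambda\big(\gamma\|S\|_1+\Omega(L)\big),\tag{1}$$
where $f$ is a loss depending on the data. Their two theorems concern the noiseless problems
$$\min\ \gamma\|S\|_1+\Omega(L)\quad\text{s.t.}\quad M=S+L,\tag{2}$$
$$\min\ \gamma\|S\|_1+\operatorname{tr}(L)\quad\text{s.t.}\quad M=S+L,\ \ L\succeq0.\tag{3}$$

The domain of $\Omega$ is the cone of matrices of factor width at most $k$ (Boman et al., 2005). The following observation links the two problems.

**Lemma 1.** *If $\Omega(L)<\infty$, then $L\succeq0$ and $\Omega(L)=\operatorname{tr}(L)$. Hence, if $(S^*,L^*)$ is the unique optimum of (3) and $\Omega(L^*)<\infty$, it is the unique optimum of (2).*

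## 5 Limits to the recovery of $S^*$ and of the sparse factors of $L^*$

We use the structural assumption of Vinyes and Obozinski.

**Assumption 1.** $L^*=\sum_{a=1}^rs_au^au^{a\top}$, where $s_a>0$ and the $u^a$ are unit vectors with pairwise disjoint supports $I_a$ of size $k$.

Let $\bar\tau$ be an upper bound on $k\max_a\|u^a\|_\infty^2$, and put $\beta:=\bar\tau/k$. We call $(S^*,L^*)$ a *flat pair* if Assumption 1 holds with $\bar\tau=1$.

Every factor in a p.s.d. decomposition of $L^*$ lies in its range, and the only $k$-sparse vectors in this range are multiples of the $u^a$. Recovering $L^*$ therefore also recovers its factors.

Our first result is the counterexample. Its loadings are equal, which is the most favorable case for the existing guarantees.

**Theorem 1 (failure above $\rho_\star$).** *Let $p\ge rk$ and $\rho_\star k<k_0\le k/4$. There exist a flat pair $(S^*,L^*)$ with $\deg(S^*)=k_0$ and a matrix $L'\succeq0$ such that*
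$$\|M-L'\|_1<\|S^*\|_1\qquad\text{and}\qquad\Omega(L')=\Omega(L^*).$$
*Thus $(S^*,L^*)$ is not an optimum of (2) or (3) for any $\gamma>0$. The same holds if $\Omega$ is replaced by any $\Omega_w$, or by any convex function that is finite at $L^*$ and invariant under orthogonal conjugation.*

Our second result shows that there is no counterexample of smaller degree.

**Theorem 2 (recovery below $\rho_\star$).** *Suppose that Assumption 1 holds, that $\deg(S^*)\le k_0$, and that $k_0\beta<\rho_\star$. Then $(S^*,L^*)$ is the unique optimum of both (2) and (3) whenever*
$$\frac{\beta}{\sqrt{1-4k_0\beta}}<\gamma<\frac1{k_0}-(1+\sqrt2)\beta.\tag{4}$$
*This interval contains both $1/(2k_0)$ and $(1+\sqrt2)\beta$.*

Knowing either $k_0$ or $\beta$ is thus enough to choose $\gamma$. The nonzeros of $S^*$ may lie within groups or between them, and the loadings may be arbitrarily small. The proof also covers groups of unequal sizes at most $k$, with $\beta=\max_a\|u^a\|_\infty^2$.

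**Corollary 3 (exact threshold).** *Fix $r\ge1$ and $p\ge rk$. Let $d(k,\bar\tau)$ be the largest $k_0$ such that every pair satisfying Assumption 1 with parameter $\bar\tau$ and $\deg(S^*)\le k_0$ is the unique optimum of (2) for some $\gamma>0$. Then*
$$d(k,1)=\lfloor\rho_\star k\rfloor\quad\text{for }k\ge5,\qquad\qquad\Big|d(k,\bar\tau)-\frac{\rho_\star k}{\bar\tau}\Big|\le1\quad\text{for }k\ge24\bar\tau .$$
*The same statements hold for (3).*

For flat pairs, the gauge $\Omega$ therefore tolerates exactly the same worst-case degree as the trace.

The counterexample can be realized by a graphical model, and no amount of data overcomes it.

**Corollary 4 (inconsistency).** *Let $p\ge rk$, and let $d$ be an integer with $\rho_\star k<d\le(k-2)/4$. There is a Gaussian graphical model whose pair $(S^*,L^*)$ is flat and whose graph on the observed variables has maximal degree $d$, with the following property. For some $\eta>0$, for every loss $f$ and all $\lambda,\gamma>0$, every minimizer of (1) with finite objective value satisfies*
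$$\|\hat S-S^*\|_1+\|\hat L-L^*\|_1\ge\eta .$$

The next, elementary, statement shows that the model is still identifiable where the relaxation begins to fail.

**Proposition 1 (identifiability).** *If Assumption 1 holds and $\deg(S^*)\le k_0<k/4$, then $(S^*,L^*)$ can be computed from $M$ and $k_0$ with polynomially many arithmetic operations. If $2\le k\le4k_0$ and $p\ge rk$, there are two distinct flat pairs of degree at most $k_0$ with the same sum and the same value of $\operatorname{tr}(L^*)$.*

Vinyes and Obozinski stress the practical value of a wide range for $\gamma$. For flat pairs, the lower end of (4) is optimal up to a factor $1+O(k^{-2})$. The upper end is optimal up to a factor that is less than $2$ and tends to $1$ as $k_0/k\to0$.

**Proposition 2 (range of $\gamma$).** *Let $p\ge rk$ and $k_0<\rho_\star k$. If*
$$0<\gamma<\Big(1-\frac{24}{k^2}\Big)\frac{1/k}{\sqrt{1-4k_0/k}}\qquad\text{or}\qquad\gamma>\frac1{k_0},$$
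*then some flat pair of degree $k_0$ is an optimum of neither (2) nor (3).*

Finally, little is lost when the groups overlap, or when there are no groups at all.

**Theorem 5 (sparse + arbitrary p.s.d. matrix).** *Let $L^*\succeq0$, and let $\beta$ bound the diagonal entries of the projector onto its range. Suppose that $\deg(S^*)\le k_0$ and*
$$k_0\beta<\frac1{3\sqrt3}=0.1924\ldots$$
*Then $(S^*,L^*)$ is the unique optimum of (3) for all $\gamma$ with $\frac{3\sqrt3}2\beta<\gamma<\frac1{k_0}-\frac{3\sqrt3}2\beta$. If $\Omega(L^*)<\infty$, it is also the unique optimum of (2).*

By Theorem 1, this constant cannot be raised above $\rho_\star$.

### 5.1 An informal account of the constant

Take $L^*=\mathbf 1\mathbf 1^\top$ on one group, and split the group into sets $A$ and $B$. Raising the loadings on $A$ and lowering them on $B$ moves $L^*$ in the direction $\mathbf 1_A\mathbf 1_A^\top-\mathbf 1_B\mathbf 1_B^\top$. This direction has $\ell_1$ mass $|A|^2+|B|^2$, of which a support of degree $k_0$ can cover $k_0k$. The move can lower $\|S\|_1$ if more than half of the mass is covered, and this requires $k_0>k/4$.

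If $|B|>|A|$, however, the move also saves $|B|-|A|$ in trace. The saving pays for a second, spurious latent variable inside $B$. This variable shifts mass onto the support of $S^*$ without changing the total, and the covered mass becomes $2k_0|B|$. With $b=|B|/k$, failure then occurs when
$$\frac{k_0}k>\frac{(1-b)^2+b^2}{4b}.$$
The right-hand side is smallest at $b=1/\sqrt2$, where it equals $\rho_\star$.

### 5.2 Sufficient conditions for optimality

The analyses of Chandrasekaran et al. (2011) and of Vinyes and Obozinski construct a subgradient in the sum of the tangent spaces. We prove instead an inequality of null space type (see Cohen et al., 2009). It uses a dual matrix that may have a negative semidefinite component normal to the tangent space at $L^*$.

Let $P$ be the projector onto the range of $L^*$, and let $P^\perp=I-P$. Call a matrix *admissible* if it is symmetric and its rows have $\ell_1$-norm at most $1$. Such a matrix has operator norm at most $1$.

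**Proposition 3.** *Let $L^*\succeq0$, $\theta\ge1$ and $C>0$. Suppose that for every admissible $Z$ there is a symmetric $Q$ such that*

- **(Q.1)** $QP=(\theta I+Z)P$,
- **(Q.2)** $P^\perp QP^\perp\preceq0$,
- **(Q.3)** $\|Q\|_\infty\le C\beta$.

*If $\deg(S^*)\le k_0$ and $C\beta<\theta\gamma<1/k_0-C\beta$, then $(S^*,L^*)$ is the unique optimum of (3).*

The matrix
$$Q_0:=\theta P+PZ+ZP-PZP\tag{5}$$
satisfies (Q.1) and (Q.2). Both conditions are preserved if we subtract nonnegative multiples of matrices $yy^\top$ with $Py=0$. We use this freedom to lower the largest entries.

## 6 Proofs of main theorems

### 6.1 Proof of Theorem 1

Choose disjoint sets $I_1,\dots,I_r$ of size $k$, and let $L^*=\sum_a\mathbf 1_{I_a}\mathbf 1_{I_a}^\top$. Let $\Delta$ be the element of $\{2k_0-1,2k_0\}$ with the parity of $k$. Partition $I_1=A\cup B$ and $B=B_0\cup B_1\cup B_2$ so that
$$|A|=\frac{k-\Delta}2,\qquad|B|=\frac{k+\Delta}2,\qquad|B_1|=|B_2|=k_0 .$$
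Since $k\ge4k_0$, we have $|A|\ge k_0$ and $|B_0|\ge k_0-\frac12$, hence $|B_0|\ge k_0$.

Any set $J$ with $|J|\ge k_0$ supports a symmetric $0/1$ matrix $E_J$ with $k_0$ ones in each row indexed by $J$. Indeed, identify $J$ with $\mathbb Z/|J|\mathbb Z$, and put a one at $(i,j)$ when $i+j\in\{1,\dots,k_0\}$. Define
$$S^*:=E_A-E_{B_0}-\mathbf 1_{B_1}\mathbf 1_{B_2}^\top-\mathbf 1_{B_2}\mathbf 1_{B_1}^\top ,$$
which has degree $k_0$.

**A descent direction.** Let $h=\mathbf 1_{B_1}-\mathbf 1_{B_2}$, let $t=\Delta/(2k_0)\in(0,1]$, and put
$$N:=\mathbf 1_A\mathbf 1_A^\top-\mathbf 1_B\mathbf 1_B^\top+t\,hh^\top .$$
Then $\operatorname{tr}N=-\Delta+2k_0t=0$. The entries of $N$ on $B\times B$ are nonpositive. They sum to $-|B|^2$, because the entries of $h$ sum to zero. Therefore
$$\|N\|_1=|A|^2+|B|^2=\frac{k^2+\Delta^2}2 .$$
On the support of $S^*$, the matrices $N$ and $S^*$ have the same signs, and
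$$\langle S^*,N\rangle=k_0|A|+k_0|B_0|+2k_0^2(1+t)=k_0(k+\Delta).$$
Let $\kappa:=4k_0^2+4k_0k-k^2$. For $0<\varepsilon\le\frac12$, we obtain
$$\frac{\|S^*-\varepsilon N\|_1-\|S^*\|_1}{\varepsilon}=\|N\|_1-2\langle S^*,N\rangle=\frac{(\Delta-2k_0)^2-\kappa}2.\tag{6}$$

The hypothesis $k_0>\rho_\star k$ is equivalent to $\kappa>0$. If $k$ is even, then $\Delta=2k_0$. If $k$ is odd, then $(\Delta-2k_0)^2=1$ and $\kappa\equiv3\pmod4$, so $\kappa\ge3$. In both cases, (6) is negative.

**A feasible competitor.** Let $g=\frac12(\mathbf 1_A-\mathbf 1_B)$, so that $\mathbf 1_{I_1}g^\top+g\mathbf 1_{I_1}^\top=\mathbf 1_A\mathbf 1_A^\top-\mathbf 1_B\mathbf 1_B^\top$. Set
$$L':=\frac{(\mathbf 1_{I_1}+\varepsilon g)(\mathbf 1_{I_1}+\varepsilon g)^\top+\varepsilon t\,hh^\top}{1+\varepsilon^2/4}+\sum_{a\ge2}\mathbf 1_{I_a}\mathbf 1_{I_a}^\top.\tag{7}$$
The numerator equals $\mathbf 1_{I_1}\mathbf 1_{I_1}^\top+\varepsilon N+\varepsilon^2gg^\top$ and has trace $k(1+\varepsilon^2/4)$. All factors in (7) are $k$-sparse, so Lemma 1 gives $\Omega(L')=rk=\Omega(L^*)$. Moreover, $L'=L^*+\varepsilon N+O(\varepsilon^2)$. By (6), we have $\|M-L'\|_1<\|S^*\|_1$ for small $\varepsilon$.

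**Other penalties.** Every nonzero vector in the range of $L^*$ has at least $k$ nonzeros. Hence $\Omega_w(L^*)=w_k\,rk\ge\Omega_w(L')$.

Finally, the first term of (7) is a convex combination of two matrices $kxx^\top$, where $x$ is a unit vector supported in $I_1$. So $L'$ is a convex combination of two orthogonal conjugates of $L^*$. A convex invariant penalty is therefore no larger at $L'$ than at $L^*$. ∎

### 6.2 Proof of Theorem 2

For $x>0$, let
$$\delta_x:=\sqrt{1+x^2}-x,\qquad C_x:=1+\sqrt{1+x^2}=x+1+\delta_x=1-x+\delta_x^{-1}.$$
We show that the hypothesis of Proposition 3 holds with $C=C_\theta$ for every $\theta\ge1$. The construction rests on a scalar statement.

**Lemma 2 (one block).** *Let $x\ge3/4$ and $m\in[-1,1]$. There is $n=n(x,m)\ge0$ such that the function*
$$F(s,s'):=x-m+s+s'-n(s-m)(s'-m)$$
*satisfies*
$$-C_x\le F(-1,-1)\le x-1\le F(1,-1)\le x+1\le F(1,1)\le C_x .$$

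**Construction of $Q$.** Fix $\theta\ge1$ and an admissible $Z$. Add to $I_1$ all indices that belong to no group, so that the $I_a$ partition $[p]$. We will use only that the $u^a$ are unit vectors, that $u^a$ vanishes outside $I_a$, and that $\|u^a\|_\infty^2\le\beta$.

Let $m_{ab}:=u^{a\top}Zu^b$. These numbers are symmetric in $a,b$, and $\sum_bm_{ab}^2\le\|Zu^a\|_2^2\le1$. Let
$$y^{ab}:=\operatorname{Diag}(\mathbf 1_{I_a})\,Zu^b-m_{ab}u^a .$$
This vector is supported in $I_a$ and orthogonal to $u^a$, so $Py^{ab}=0$. Set
$$\nu:=\tfrac25\delta_\theta,\qquad x_a:=\theta-\nu\sum_{b\ne a}|m_{ab}|^3 .$$
Since $\delta_\theta\le\sqrt2-1$, we have $\nu<\frac16$ and $\frac56\le x_a\le\theta$. With $n_a:=n(x_a,m_{aa})$ and $\sigma_{ab}:=\operatorname{sign}(m_{ab})$, define
$$Q:=Q_0-\sum_an_a\,y^{aa}y^{aa\top}-\nu\sum_{a<b}|m_{ab}|\,(y^{ab}-\sigma_{ab}y^{ba})(y^{ab}-\sigma_{ab}y^{ba})^\top.\tag{8}$$
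Conditions (Q.1) and (Q.2) hold by the remark following (5).

**The entries of $Q$.** To an index $i\in I_a$, attach the coordinates
$$\xi=u^a_i/\sqrt\beta,\qquad\zeta=\big((Zu^b)_i/\sqrt\beta\big)_{b\in[r]} .$$
Then $|\xi|\le1$. Disjointness of the supports gives
$$\sum_b|(Zu^b)_i|\le\sum_j|Z_{ij}|\sum_b|u^b_j|\le\sqrt\beta,$$
so $\|\zeta\|_1\le1$.

Let $(\xi',\zeta')$ be the coordinates of a second index $j$. If $j\in I_b$ with $b\ne a$, expanding (8) gives
$$\frac{Q_{ij}}\beta=\zeta_b\xi'+\xi\zeta'_a-m_{ab}\xi\xi'+\nu m_{ab}(\zeta_b-m_{ab}\xi)(\zeta'_a-m_{ab}\xi').\tag{9}$$
If $j\in I_a$, it gives
$$\begin{aligned}\frac{Q_{ij}}\beta={}&(\theta-m_{aa})\xi\xi'+\zeta_a\xi'+\xi\zeta'_a-n_a(\zeta_a-m_{aa}\xi)(\zeta'_a-m_{aa}\xi')\\&-\nu\sum_{b\ne a}|m_{ab}|(\zeta_b-m_{ab}\xi)(\zeta'_b-m_{ab}\xi').\end{aligned}\tag{10}$$

**Lemma 3 (bounds on the entries).** *If $|\xi|,|\xi'|,\|\zeta\|_1,\|\zeta'\|_1\le1$, then the right-hand sides of (9) and (10) have absolute value at most $C_\theta$.*

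This proves (Q.3) with $C=C_\theta$.

**Choice of $\theta$.** Let $\rho=k_0\beta$. Since $C_1=1+\sqrt2=1/(2\rho_\star)$ and $1-4\rho_\star=C_1^{-2}$, the hypothesis $\rho<\rho_\star$ gives
$$\frac\beta{\sqrt{1-4\rho}}<C_1\beta<\frac1{2k_0}<\frac1{k_0}-C_1\beta .$$
This proves the last assertion of the theorem.

Now let $\gamma$ satisfy (4). If $\gamma\ge1/(2k_0)$, apply Proposition 3 with $\theta=1$. Otherwise, take $\theta=1/(2k_0\gamma)>1$. Both inequalities required in Proposition 3 then reduce to $2\rho C_\theta<1$, and indeed
$$2\rho C_\theta=2\rho+\sqrt{4\rho^2+\beta^2/\gamma^2}<2\rho+\sqrt{4\rho^2+1-4\rho}=1 .$$
So $(S^*,L^*)$ is the unique optimum of (3), and of (2) by Lemma 1. ∎

### 6.3 Proof of Theorem 5

We verify the hypothesis of Proposition 3 with $\theta=1$ and $C=3\sqrt3/2$. Given an admissible $Z$, choose an orthonormal basis $U=[u^1,u^2,\dots]$ of the range of $L^*$ such that $U^\top ZU$ is diagonal, with entries $m_a\in[-1,1]$. Let $z^a=Zu^a$ and $y^a=z^a-m_au^a$, so that $Py^a=0$. Define
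$$Q:=Q_0-\sum_an_ay^ay^{a\top},\qquad n_a:=\frac{1-m_a}{2+m_a^2}\ge0 .$$
Then (Q.1) and (Q.2) hold. The choice of $n_a$ is a $2\times2$ instance of norm-preserving completion (Davis et al., 1982), and we check it directly.

With $v^a_i=(u^a_i,z^a_i)^\top$, we have $Q_{ij}=\sum_av_i^{a\top}G_av^a_j$, where
$$G_a=\begin{bmatrix}1-m_a-n_am_a^2&1+n_am_a\\1+n_am_a&-n_a\end{bmatrix}=\frac1{2+m_a^2}\begin{bmatrix}2(1-m_a)&2+m_a\\2+m_a&-(1-m_a)\end{bmatrix}.$$
Let $D=\operatorname{Diag}(\sqrt3,\sqrt3/2)$. The symmetric matrix $D^{-1/2}G_aD^{-1/2}$ has trace $0$ and determinant $-2/(2+m_a^2)$, so its operator norm is at most $1$. By the Cauchy–Schwarz inequality,
$$\|Q\|_\infty\le\max_i\Big(\sqrt3\sum_a(u^a_i)^2+\frac{\sqrt3}2\sum_a(z^a_i)^2\Big).$$
The rows of $U$ have squared norm at most $\beta$. So do the rows of $ZU$, because $Z$ is admissible. Hence $\|Q\|_\infty\le\frac{3\sqrt3}2\beta$, and we conclude by Proposition 3 and Lemma 1. ∎

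## 7 Examples

### 7.1 A small counterexample

Take $p=k=9$, $k_0=2$ and $L^*=\mathbf 1\mathbf 1^\top$. Let $S^*$ equal $+1$ on the edges of the triangle $A=\{1,2,3\}$. Let it equal $-1$ on $\{4,5\}^2$ and between $\{6,7\}$ and $\{8,9\}$, and $0$ elsewhere.

Here $\|N\|_1=45$ and $\langle S^*,N\rangle=24$, so the slope (6) is $-3$. With $\varepsilon=0.02$, the matrix (7) has trace $9$ and
$$\|M-L'\|_1\approx17.947<18=\|S^*\|_1 .$$
The pair is identifiable by Proposition 1, yet no value of $\gamma$ recovers it.

### 7.2 Admissible degrees

The table gives the largest $k_0$ allowed by each degree condition for flat pairs. The sizes $15$ and $35$ occur in the experiments of Vinyes and Obozinski.

| Condition | $k=15$ | $k=35$ | $k=100$ | $k=1000$ |
|---|---|---|---|---|
| Vinyes and Obozinski: $k_0\le\sqrt k/7$ | 0 | 0 | 1 | 4 |
| Hsu et al. with Lemma 1: $k_0<k/8$ | 1 | 4 | 12 | 124 |
| **Exact threshold: $k_0<\rho_\star k$** | **3** | **7** | **20** | **207** |
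| Identifiability: $k_0<k/4$ | 3 | 8 | 24 | 249 |

## 8 Conclusion

For latent variables acting on disjoint groups, the degree condition of Vinyes and Obozinski can be relaxed to $k_0\bar\tau/k<(\sqrt2-1)/2$, and this constant is optimal. Reweighting the gauge or using another convex spectral penalty cannot raise it, although the model stays identifiable for all $k_0<k/4$.

We have not determined the exact upper end of the range of $\gamma$, nor the exact constant for overlapping groups. The latter lies between $1/(3\sqrt3)$ and $(\sqrt2-1)/2$.

## A Supplementary material

### Proof of Lemma 1

Any decomposition in the definition of $\Omega$ shows that $L\succeq0$, and taking traces gives $\sum_ic_i=\operatorname{tr}(L)$. Thus (2) minimizes the objective of (3) over a subset of its feasible set. This subset contains $(S^*,L^*)$ when $\Omega(L^*)<\infty$. ∎

### Proof of Proposition 1

Suppose that $k>4k_0$. For $i\ne j$, list the ratios $M_{i\ell}/M_{j\ell}$ over the columns $\ell$ where both entries are nonzero. Call $\ell$ *clean* if $S^*_{i\ell}=S^*_{j\ell}=0$. At most $2k_0$ columns are not clean.

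If $i$ and $j$ share no group, no clean column contributes, so the list has at most $2k_0$ terms. If $i,j\in I_a$, at least $k-2k_0>2k_0$ clean columns contribute, all with the value $u^a_i/u^a_j$. The lengths of the lists therefore determine the groups, and their majority values determine a nonzero multiple $v^a$ of each $u^a$. For any $i\in I_a$, the coefficient of $v^av^{a\top}$ in $L^*$ is the majority value of $M_{i\ell}/(v^a_iv^a_\ell)$ over $\ell\in I_a$.

Now suppose that $2\le k\le4k_0$. We change signs within a block, in the spirit of the lower bounds for matrix completion (Candès and Tao, 2010). Partition $I_1$ into sets $A_1,A_2,B_1,B_2$ of size at most $k_0$, with $A=A_1\cup A_2$ and $B=B_1\cup B_2$ nonempty.

Let $E_1$ be the adjacency matrix joining $A_1$ to $B_1$ and $A_2$ to $B_2$ completely. Let $E_2$ likewise join $A_1$ to $B_2$ and $A_2$ to $B_1$. Both have degree at most $k_0$. With $v=\mathbf 1_A-\mathbf 1_B$,
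$$-2E_1+\mathbf 1_{I_1}\mathbf 1_{I_1}^\top=2E_2+vv^\top .$$
Adding the same $r-1$ flat blocks to both sides gives the two pairs. ∎

### Proof of Proposition 2

Take $L^*$ as in Section 6.1. If $\gamma>1/k_0$, let $S^*=\mathbf 1_J\mathbf 1_J^\top$ with $|J|=k_0$. Moving $S^*$ into the low-rank term changes the objective by $k_0-\gamma k_0^2<0$.

For the other case, let $\Delta_0=\sqrt{k^2-4k_0k}$, which is at most $k-2k_0$. Since $1\le k_0<\rho_\star k$, we have $k\ge5$ and $\Delta_0^2>k^2/6>4$. Let $\Delta$ be the largest integer at most $\Delta_0$ with the parity of $k$. Then $\Delta>0$ and $\Delta_0-\Delta<2$.

Partition $I_1=A\cup B$ with $|B|-|A|=\Delta$. Both parts have at least $k_0$ elements, so we may take $S^*=E_A-E_B$. Replace the factor $\mathbf 1_{I_1}$ by $\mathbf 1_{I_1}+\frac\varepsilon2(\mathbf 1_A-\mathbf 1_B)$. As in (6), the right derivative of the objective at $\varepsilon=0$ is
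$$-\Delta+\gamma\Big(\frac{k^2+\Delta^2}2-2k_0k\Big)=-\Delta+\gamma\,\frac{\Delta_0^2+\Delta^2}2 .$$
This is negative whenever $\gamma$ is smaller than
$$\frac{2\Delta}{\Delta_0^2+\Delta^2}=\frac1{\Delta_0}\Big(1-\frac{(\Delta_0-\Delta)^2}{\Delta_0^2+\Delta^2}\Big)\ge\frac1{\Delta_0}\Big(1-\frac{24}{k^2}\Big).\qquad∎$$

### Proof of Proposition 3

Let $(S^*-N,L^*+N)$ be feasible for (3), with $N\ne0$. Then $P^\perp NP^\perp\succeq0$. Let $E$ be the support of $S^*$. The matrix $Z=-\operatorname{sign}(N_E)/k_0$ is admissible. Take the corresponding $Q$, and put $R=\theta I+Z-Q$.

By (Q.1) and symmetry, $R=P^\perp RP^\perp$. By (Q.2) and $\theta I+Z\succeq0$, it follows that $R\succeq0$. Hence, using (Q.3),
$$0\le\langle R,P^\perp NP^\perp\rangle=\langle R,N\rangle\le\theta\operatorname{tr}N-\frac{\|N_E\|_1}{k_0}+C\beta\|N\|_1 .$$
The objective changes by at least $\operatorname{tr}N-\gamma\|N_E\|_1+\gamma\|N_{E^c}\|_1$. By the last display, $\theta$ times this quantity is at least
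$$\Big(\frac1{k_0}-C\beta-\theta\gamma\Big)\|N_E\|_1+(\theta\gamma-C\beta)\|N_{E^c}\|_1>0.\qquad∎$$

### Proof of Corollary 3

Theorem 2 gives $d(k,\bar\tau)\ge\lceil\rho_\star k/\bar\tau\rceil-1$. For $\bar\tau=1$ this equals $\lfloor\rho_\star k\rfloor$, because $\rho_\star$ is irrational.

Let $k_0=\lfloor\rho_\star k\rfloor+1$. If $k_0\le k/4$, Theorem 1 gives a flat pair that is never optimal. Otherwise, among the two pairs of Proposition 1, take one that maximizes $\|S^*\|_1$. It is never the unique optimum. Hence $d(k,1)=\lfloor\rho_\star k\rfloor$.

For general $\bar\tau$, let $k'=\lceil k/\bar\tau\rceil$ and $k_0=\lfloor\rho_\star k'\rfloor+1$. Since $k'\ge24$, we have $k_0\le k'/4$. Apply Theorem 1 with groups of size $k'$, placed inside disjoint sets of size $k$. Give each $u^a$ small nonzero entries on the remaining $k-k'$ indices of its set and renormalize it, keeping $s_a$, $S^*$ and $L'$ fixed.

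Assumption 1 now holds, with $\|u^a\|_\infty^2\le1/k'\le\bar\tau/k$. The trace of $L^*$ is unchanged, and the strict inequality $\|M-L'\|_1<\|S^*\|_1$ persists by continuity. Thus $d(k,\bar\tau)\le\rho_\star k'\le\rho_\star k/\bar\tau+1$. Every step applies equally to (3). ∎

### Proof of Corollary 4

Use the construction of Section 6.1 with $k_0=d$. Since $k\ge4d+2$, both $A$ and $B_0$ have at least $d+1$ elements. Each therefore carries a simple graph whose degrees all equal $d$, except possibly for one vertex of degree $d-1$. (Take a circulant graph, and add a perfect or near-perfect matching when $d$ is odd.)

Use the adjacency matrices of these graphs in place of $E_A$ and $E_{B_0}$, and subtract $(d+k+1)I$ from $S^*$. With $W=[\mathbf 1_{I_1},\dots,\mathbf 1_{I_r}]$, the matrix
$$K=\begin{bmatrix}-S^*&W\\W^\top&I\end{bmatrix}$$
is positive definite, because its Schur complement satisfies $-S^*-L^*\succeq I$. It defines a model with the required graph.

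Consider the slope of $\|S^*-\varepsilon N\|_1$ at $\varepsilon=0^+$. The diagonal entries contribute $\operatorname{tr}N=0$. The off-diagonal entries contribute at most
$$\big(\|N\|_1-|A|-|B_0|\big)-2\big(d(k+\Delta)-2\big).$$
Since $|A|+|B_0|\ge4$, this is at most the negative quantity (6). So we can again fix $L'$ of the form (7) with $\|M-L'\|_1<\|S^*\|_1$.

For $(S,L)$ with $\Omega(L)<\infty$, put $\tilde L=(\operatorname{tr}L/\operatorname{tr}L^*)\,L'$ and $\tilde S=S+L-\tilde L$. The pairs $(S,L)$ and $(\tilde S,\tilde L)$ have the same sum and the same value of $\Omega$. By continuity, $\|\tilde S\|_1<\|S\|_1$ on a neighborhood of $(S^*,L^*)$ that does not depend on $f$, $\lambda$ or $\gamma$. No minimizer of (1) with finite value lies in this neighborhood. ∎

## B Technical lemmas from the proof of Theorem 2

### Proof of Lemma 2

Write $\delta=\delta_x$ and $y=1-m\in[0,2]$. Since $x\ge3/4$, we have $\delta\le\frac12$. The three values are
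$$\begin{aligned}F(1,1)&=x+1+y-ny^2,\\F(1,-1)&=x-1+y+ny(2-y),\\F(-1,-1)&=x-3+y-n(2-y)^2.\end{aligned}$$

If $y\le\delta$, take $n=0$. The inequalities follow from $C_x=x+1+\delta$ and $-C_x=x-1-\delta^{-1}\le x-3$.

If $y>\delta$, take $n=(y-\delta)/y^2$, and put $q=(2-y)/y$. Then $y(1+q)=2$ and $0\le\delta q\le2$. Substitution gives
$$F(1,1)=x+1+\delta,\qquad F(1,-1)=x+1-\delta q,\qquad F(-1,-1)=x-1-2q+\delta q^2 .$$
The first two values lie in the required intervals. So does the third, because $-\delta^{-1}\le-2q+\delta q^2\le0$. ∎

### Proof of Lemma 3

Write $\delta=\delta_\theta$. Both expressions are bilinear in $(\xi,\zeta)$ and $(\xi',\zeta')$, so it suffices to bound them at extreme points. Negating one argument only changes the sign. We may therefore assume that $\xi=\xi'=1$.

**Bound on (9).** With $m=m_{ab}$, we must bound
$$G(s,s')=s+s'-m+\nu m(s-m)(s'-m)$$
on $[-1,1]^2$, and it suffices to consider the corners. Negating $(s,s',m)$ negates $G$, so we may assume that $m\in[0,1]$. Since $\nu<\frac16$,
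$$G(1,1)=2-m\big(1-\nu(1-m)^2\big)\in[1,2],\qquad G(1,-1)=-m-\nu m(1-m^2)\in[-2,0].$$
Both are bounded by $2\le C_\theta$ in absolute value. The remaining value is negative, and $(1+m)^2\ge4m$ gives
$$|G(-1,-1)|=2+m-\nu m(1+m)^2\le2+m-4\nu m^2\le2+\frac1{16\nu}=2+\frac5{32\delta}.$$
On the other hand,
$$C_\theta=1+\frac{\delta+\delta^{-1}}2=2+\frac{(1-\delta)^2}{2\delta}.$$
The bound follows because $(1-\delta)^2\ge(2-\sqrt2)^2>5/16$.

**Bound on (10).** We may assume that $\zeta$ and $\zeta'$ are signed coordinate vectors. Let $F$ be the function of Lemma 2 for $x=x_a$ and $m=m_{aa}$. By the definition of $x_a$, expression (10) equals $F(\zeta_a,\zeta'_a)+e$, where
$$e=-\nu\sum_{b\ne a}|m_{ab}|\big(\zeta_b\zeta'_b-m_{ab}(\zeta_b+\zeta'_b)\big).$$
The function $F$ is symmetric and affine in each variable. Moreover $x\le\theta$, so $C_x\le C_\theta$. We distinguish three cases.

*1st case: $|\zeta_a|=|\zeta'_a|=1$.* Here $e=0$, and $|F(\zeta_a,\zeta'_a)|\le C_x$ by Lemma 2.

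*2nd case: exactly one of $\zeta_a,\zeta'_a$ vanishes.* Here $|e|\le\nu\le\delta/2$. The value $F(0,\pm1)$ is the average of $F(1,-1)$ and another corner value. Hence
$$|F(0,\pm1)|\le\frac{x+1+C_x}2\le\frac{\theta+1+C_\theta}2=C_\theta-\frac\delta2 .$$

*3rd case: $\zeta_a=\zeta'_a=0$.* Here $|e|\le3\nu\le\frac12$. The value $F(0,0)$ is the average of the four corner values, so Lemma 2 gives
$$\frac{3x-1-C_x}4\le F(0,0)\le\frac{C_x+3x+1}4 .$$
Since $\frac56\le x\le C_x-1$ and $C_x\ge2$, it follows that $|F(0,0)|\le C_x-\frac12$.

In all three cases, $|F(\zeta_a,\zeta'_a)+e|\le C_\theta$. ∎
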